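# Blinded estimation of relative risk, odds ratio and their logarithms with guaranteed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent binary observations with parameters $p_1$ and $p_2$ are collected in groups containing $l_1$ and $l_2\le l_1$ samples from two populations. The stopping rule is blinded: it only sees the total number of successes in each group. Unbiased estimators of the relative risk, the odds ratio and their logarithms are constructed whose relative mean-square error (mean-square error for the logarithms) is at most a target $A<1$ for all $p_1,p_2\in(0,1)$. For the logarithms, the average number of groups is within a constant factor of the minimum over unbiased blinded procedures. For all four parameters, its excess over the Cramér–Rao value, as $A\to0$ with $p_1,p_2$ fixed, is bounded if $l_1=l_2$. Otherwise it is $O(A^{-4/5})$, an order that is optimal in a local minimax sense. For the relative risk and its logarithm, these statements on sample size exclude an arbitrarily small prescribed neighbourhood of $p_1=p_2=1$. When $\phi=\sqrt{p_1p_2}\to0$ with $A$ and $p_1/p_2$ fixed, the optimal order of the average number of groups is $\phi^{-l_1-1}$ for the logarithms. For the ratios it is $\phi^{-2}$, except at $p_1/p_2=(l_1-l_2)/(2l_1)$, where it is $\phi^{-3}$.

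## 1 Introduction

Suppose that an attribute is present with probabilities $p_1,p_2\in(0,1)$ in two populations, and let $q_i=1-p_i$. The populations are commonly compared through the *relative risk* (RR) or the *odds ratio* (OR),

$$\theta=\frac{p_1}{p_2},\qquad \psi=\frac{p_1q_2}{p_2q_1},\tag{1}$$

or through their logarithms (LRR and LOR). Any of these four parameters will be denoted by $\zeta$. An estimator *guarantees* the target $A\in(0,1)$ if, for every $p=(p_1,p_2)\in(0,1)^2$, its mean-square error (MSE) is at most $A$. Throughout, errors in RR and OR are understood as *relative* to the true value, and the same applies to their variances.

Mendo (2025a) obtained unbiased sequential estimators with this guarantee. They can be used with *group sampling*, in which each group has $l_1$ independent samples from population 1 and $l_2$ from population 2. A motivating example in that work is a vaccine trial, where a group corresponds to a randomization block. The stopping rules, however, count the successes of each population separately. In a blinded trial those counts are unavailable until sampling has ended.

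This paper asks whether the guarantee can be kept under *blinding*, and at what cost. A procedure is called blinded if the decision to stop depends only on the total number of successes $S$ in each observed group, and on independent auxiliary randomization. The number of groups $G$ must be almost surely finite for every $p\in(0,1)^2$. After stopping, the population labels are revealed and the estimate is computed. It is assumed that $l_1\ge l_2$, and $L=l_1+l_2$. The arguments apply equally to the reciprocals of (1), which covers $l_1<l_2$.

Two quantities govern the answer. The first is the Cramér–Rao variance for one group,

$$\nu=\frac{q_1}{l_1p_1}+\frac{q_2}{l_2p_2}\ \ \text{(RR, LRR)},\qquad \nu=\frac1{l_1p_1q_1}+\frac1{l_2p_2q_2}\ \ \text{(OR, LOR)}.\tag{2}$$

The second is specific to blinding. A total $S>l_1$ shows that both populations have produced a success, and $S<l_2$ shows that both have produced a failure. With $u=\Pr[S>l_1]$ and $u'=\Pr[S<l_2]$, define

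$$w=\frac1u\ \ \text{(RR, LRR)},\qquad w=\frac1u+\frac1{u'}\ \ \text{(OR, LOR)}.\tag{3}$$

Then $w\ge1$. Also $\nu\le2w$, because $u\le l_ip_i$ and $u'\le l_iq_i$.

Unbiased blinded estimators that guarantee $A$ will be shown to exist for all four parameters. Their cost has three features.

- For LRR and LOR, the smallest $\mathrm E[G]$ of such an estimator is of order $\nu/A+w$, uniformly in $A$ and $p$.
- As $A\to0$ with $p$ fixed, the excess $\mathrm E[G]-\nu/A$ can be kept bounded if $l_1=l_2$, and $O(A^{-4/5})$ if $l_1>l_2$. The latter order cannot be improved uniformly near $p_1=p_2$.
- For rare events, with $A$ and $\theta$ fixed, RR and OR need a number of groups of order $\phi^{-2}$, where $\phi=\sqrt{p_1p_2}$, whereas their logarithms need $\phi^{-l_1-1}$. If $l_1>l_2$, there is one exceptional value of $\theta$ at which RR and OR need $\phi^{-3}$.

For RR and LRR, the upper bounds in the first two statements exclude an arbitrarily small prescribed neighbourhood of $(1,1)$. Unbiasedness and guaranteed accuracy hold for all $p$.

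The closest estimators are the unblinded ones of Mendo (2025a, 2026), which build on Mendo (2025b) and need order $\phi^{-1}$ groups for rare events. Siegmund (1982) gives earlier asymptotic results. Blinded sample size recalculation for binary data is well established (Gould, 1992; Friede and Kieser, 2004; Schepers et al., 2026; Xu et al., 2026), as is blinded monitoring of a variance (Friede and Miller, 2012; Xu and Friede, 2025). That work concerns the level and power of tests. That randomization blocks carry information before unblinding was observed by van der Meulen (2005) and Xing and Ganju (2005). No blinded estimator of the above parameters with an MSE guarantee for all $p$ seems to have been proposed.

Some notation and standard identities are collected next. The harmonic numbers are $H_n=\sum_{j=1}^n1/j$, with $H_0=0$, and $x^+=\max\{x,0\}$. *Inverse binomial sampling* (IBS) with parameter $r$ observes samples until $r$ successes occur (Haldane, 1945). For a single success probability $p=1-q$, the number of samples $N$ has mean $r/p$ and variance $rq/p^2$, and

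$$\mathrm E\left[\frac{(r-1)\cdots(r-j)}{(N-1)\cdots(N-j)}\right]=p^j\ \ (j<r),\qquad \operatorname{Var}\left[\frac{r-1}{N-1}\right]\le\frac{p^2q}{r-2}\ \ (r\ge3).\tag{4}$$

The inequality follows from Pathak and Sathe (1984). For $a$ binomial with parameters $m,p$,

$$\mathrm E\left[\frac1{(a+1)\cdots(a+j)}\right]\le\frac1{(m+1)\cdots(m+j)\,p^j}.\tag{5}$$

Let $e_j=\mathrm E\binom Sj$. This is the elementary symmetric polynomial of degree $j$ in $l_1$ copies of $p_1$ and $l_2$ copies of $p_2$. The sums $P_j=l_1p_1^j+l_2p_2^j$ satisfy

$$P_1=e_1,\qquad P_2=e_1^2-2e_2,\qquad P_3=e_1^3-3e_1e_2+3e_3.\tag{6}$$

For $j=1,\dots,L$, each group is given a *mark of order $j$* with probability $\binom Sj/\binom Lj$. Marks can be generated without unblinding, and occur with probability $c_j=e_j/\binom Lj$.

Section 2 presents an explicit estimator for pairs, and Section 3 gives the general construction. Section 4 derives lower bounds, Section 5 treats RR and OR for rare events, and Section 6 concludes.

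## 2 Estimation of relative risk from pairs

For $l_1=l_2=1$, two IBS stages are sufficient. Let $\pi=\Pr[S=1]=p_1q_2+q_1p_2$, so that $\nu=\pi/(p_1p_2)$ and $w=1/(p_1p_2)$.

The first stage observes $M$ pairs, until $r\ge2$ of them have $S=1$. The second observes new pairs until $s=2+\lceil r/(AM)\rceil$ of them have $S=2$. If $N_i$ is the number of second-stage successes from population $i$, the estimate is

$$\hat\theta=\frac{s-1}{N_2-1}+\frac{N_1-s}{N_2}.\tag{7}$$

Given $s$, the variable $N_2$ is the sample size of IBS with parameter $s$ and success probability $p_1$. Each success of population 2 is preceded by a geometric number of pairs in which only population 1 has a success. That number has mean $o=p_1q_2/p_2$ and variance $o(1+o)$. Given $N_2$, the variable $N_1-s$ is a sum of $N_2$ independent numbers of this kind. Hence, by (4), $\mathrm E[\hat\theta\mid s]=p_1+o=\theta$ and

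$$\mathrm E\left[\Big(\frac{\hat\theta}\theta-1\Big)^2\,\Big|\,s\right]\le\frac1{\theta^2}\left(\frac{p_1^2q_1}{s-2}+\frac{o(1+o)p_1}{s-1}\right)\le\frac{\pi}{s-2}\le\frac{\pi AM}r.\tag{8}$$

Since $\mathrm E[M]=r/\pi$, the estimator (7) is unbiased and guarantees $A$. Using $\mathrm E[1/M]\le\pi/(r-1)$,

$$\mathrm E[G]\le\frac r{r-1}\,\frac\nu A+\frac r\pi+3w.\tag{9}$$

## 3 Estimation with arbitrary group sizes

Fix $\nu_0\in(0,1/l_1]$. The inequality $\nu\ge\nu_0$ always holds for OR and LOR. For RR and LRR it only fails in a neighbourhood of $(1,1)$, which shrinks to that point as $\nu_0\to0$. Let $h$ be a smooth nondecreasing function with $h(y)\ge y$, equal to $\nu_0/2$ for $y\le0$ and to $y$ for $y\ge\nu_0$. Define

$$\bar\nu=h(\nu),\qquad \kappa=\begin{cases}1,&l_1=l_2,\\1/5,&l_1>l_2,\end{cases}\qquad \delta=\min\{1,A^\kappa w\}.$$

The letter $C$ denotes constants, possibly different at each occurrence. Unless otherwise indicated, they depend only on $l_1$, $l_2$ and $\nu_0$.

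### 3.1 Estimation procedure

The procedure has two building blocks, whose properties are proved in Appendix B.

A *run of nominal length $n$* takes $n$ groups and then continues until a further group with $S>l_1$ has appeared. For OR and LOR it also waits for one with $S<l_2$. Its average length is at most $n+w$. For $n\ge1$, a run provides after unblinding an unbiased estimate of $\zeta$ with variance

$$V(n)\le\frac\nu n+\frac{C\bar\nu^2}{n^2}.\tag{10}$$

A *pilot of nominal length $n\ge1$* is a blinded extension of such a run, with average length at most $n+Cw$. It additionally provides, before unblinding, an estimate $\tilde\nu\ge\nu_0/2$ such that $\rho=\tilde\nu/\bar\nu$ satisfies

$$\max\{\mathrm E[\rho],\mathrm E[\rho^{-2}]\}\le1+C\min\{1,wn^{-\kappa}\}.\tag{11}$$

Assume for now that $A\le\nu_0/8$, and consider a *working target* $A'\le A$. Two independent pilots of nominal length $n=\lfloor\nu_0/(8A')\rfloor$ are taken, giving $\tilde\nu_1$ and $\tilde\nu_2$. Let $y_i=A'/\tilde\nu_i$ and $\bar y=(y_1+y_2)/2$, and note that $ny_i\le1/4$. A final run of nominal length $m=\lceil1/\bar y\rceil-2n$ is then taken. With $\hat\zeta_1,\hat\zeta_2,\hat\zeta_3$ the estimates from the three runs, the output is

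$$\hat\zeta=ny_2\,\hat\zeta_1+ny_1\,\hat\zeta_2+(1-2n\bar y)\,\hat\zeta_3.\tag{12}$$

The weight of each pilot is computed from the other one, as in sample splitting (Schick, 1986). This allows the pilots to be reused without bias. Indeed, let $\varepsilon_i$ be the error of $\hat\zeta_i$. Independence gives $\mathrm E[y_2\varepsilon_1]=\mathrm E[y_1\varepsilon_2]=0$, and $\varepsilon_3$ has zero mean given the pilots. Since the weights add up to 1, $\hat\zeta$ is unbiased.

### 3.2 Variance and choice of the working target

The first two terms of the error of (12) have joint contribution

$$\mathrm E[(ny_2\varepsilon_1+ny_1\varepsilon_2)^2]=2n^2\mathrm E[y_1^2]V(n)+2n^2\mathrm E[y_1\varepsilon_1]^2\le2n^2V(n)\left(\mathrm E[y_1^2]+\operatorname{Var}[y_1]\right).$$

The third term is uncorrelated with them. Since $m\ge(1-2n\bar y)/\bar y$, its conditional second moment is at most $\nu\bar y(1-2n\bar y)+C\bar\nu^2\bar y^2$. Using (10) and $\mathrm E[y_1]^2\le\mathrm E[\bar y^2]\le\mathrm E[y_1^2]$,

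$$\mathrm{MSE}\le\nu\,\mathrm E[y_1]+4n\nu\operatorname{Var}[y_1]+C\bar\nu^2\,\mathrm E[y_1^2].\tag{13}$$

Here $y_1=A'/(\bar\nu\rho)$. Because $n\ge\nu_0/(16A)$, the right-hand side of (11) is at most $1+C\delta$. Jensen's inequality then gives

$$\mathrm E[\rho^{-1}]\le1+C\delta,\qquad \operatorname{Var}[\rho^{-1}]\le\mathrm E[\rho^{-2}]-\mathrm E[\rho]^{-2}\le C\delta.$$

In addition, $\nu\le\bar\nu$, $4nA'\le\bar\nu$ and $A'\le\delta$. Thus (13) yields, for a constant $C_1$ that does not depend on $A'$,

$$\mathrm{MSE}\le A'(1+C_1\delta).\tag{14}$$

The factor $1+C_1\delta$ is unknown. To compensate for it, a preliminary run of nominal length 0 is taken. With $T$ its actual length and $B=3C_1+2$, the working target is chosen as

$$A'=A/\beta,\qquad \beta=1+B^2\min\{1,A^\kappa T\}.\tag{15}$$

From (3), $\mathrm E[T]\le w$ and $\Pr[T\le t]\le2t/w$. Therefore $T\ge w/B$ with probability at least $1-2/B$, and in that case $\beta\ge1+B\delta$. It follows that

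$$\mathrm E[1/\beta]\le\frac2B+\frac{1-2/B}{1+B\delta}=\frac{1+2\delta}{1+B\delta}\le\frac1{1+C_1\delta},$$

where the last step uses $\delta\le1$. Averaging (14) over $T$ shows that the MSE is at most $A$.

### 3.3 Average number of groups and estimation efficiency

By convexity, $1/\bar y\le(\tilde\nu_1+\tilde\nu_2)/(2A')$. Given $T$, the pilots and the final run thus use on average at most

$$\mathrm E[1/\bar y\mid T]+Cw\le\bar\nu(1+C\delta)\beta/A+Cw$$

groups. Moreover, $\mathrm E[\beta]\le1+B^2\delta$ by concavity, and $\bar\nu\le\max\{\nu,\nu_0\}$.

If $A>\nu_0/8$, the procedure is applied with target $\nu_0/8$. Its average number of groups is then at most $Cw$, because $\nu\le2w$. This proves the following.

**Theorem 1.** *For each of the four parameters and each $A\in(0,1)$, the above procedure is blinded, is unbiased and guarantees $A$. For all $p\in(0,1)^2$,*

$$\mathrm E[G]\le\frac{\max\{\nu,\nu_0\}}A\left(1+C\min\{1,A^\kappa w\}\right)+Cw.\tag{16}$$

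The efficiency is defined in Mendo (2025a) as $\eta=\nu/(\mathrm E[G]\cdot\mathrm{MSE})$. Wherever $\nu\ge\nu_0$, (16) implies

$$\eta\ge\frac1{1+CA^\kappa w}.\tag{17}$$

For $l_1=l_2$ and any such fixed $p$, the efficiency loss is therefore $O(A)$. The unblinded element-sampling bounds in that reference have a loss of order at least $\sqrt A$, although they do not deteriorate for rare events as (17) does.

## 4 Lower bounds on the average number of groups

### 4.1 Bounds for all four parameters

Every unbiased procedure that guarantees $A$, blinded or not, satisfies the bound of Wolfowitz (1947),

$$\mathrm E[G]\ge\nu/A.\tag{18}$$

A short derivation shows that no regularity conditions are needed here. Assume $\mathrm E[G]<\infty$ at $p$. Let $p'$ approach $p$ along the direction with components $(p_iq_i/l_i)\,\partial\zeta/\partial p_i$, and let $\varepsilon$ be the resulting change in $\zeta$, relative for RR and OR. By Wald's identity, the Kullback–Leibler divergence between the densities $f,f'$ of the stopped data is $(1+o(1))\mathrm E[G]\varepsilon^2/(2\nu)$.

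Put $\bar f=(f+2f')/3$. The inequality $x\log x-x+1\ge3(x-1)^2/(2x+4)$ shows that $\int(f-f')^2/\bar f$ is at most twice that divergence. The MSE about $\zeta(p)$ under $\bar f$ is at most $A+o(1)$. The Cauchy–Schwarz inequality now gives $\varepsilon^2\le(A+o(1))\mathrm E[G]\varepsilon^2/\nu$, and (18) follows.

A second restriction holds even for biased estimators. Let $p^0=(p_1,0)$ with $p_1\in(0,1)$; for OR and LOR, $p^0=(p_1,1)$ is also allowed. If a procedure that guarantees $A$ is applied at $p^0$, then

$$\Pr\nolimits_{p^0}[G<\infty]\le A\ \ \text{(RR, OR)},\qquad \Pr\nolimits_{p^0}[G<\infty]=0\ \ \text{(LRR, LOR)}.\tag{19}$$

To see this, let $p\to p^0$. The ratio tends to 0 or $\infty$. Thus, for any fixed value of the estimate, the squared relative error has lower limit at least 1, and the squared error for the logarithm diverges. The first $n$ groups have finitely many outcomes, whose probabilities are continuous in $p$, and the behaviour of the procedure given an outcome does not depend on $p$. Fatou's lemma on $\{G\le n\}$, followed by $n\to\infty$, gives (19).

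This also shows why groups matter. Suppose instead that each sample comes independently from population 1 with probability $\lambda\in(0,1)$, and otherwise from population 2, with its label hidden. The proof of (19) still applies. For small $p_1,p_2$, the unlabelled observations have the same law at $p$ as at $(p_1+(1-\lambda)p_2/\lambda,\,0)$, so $\Pr_p[G<\infty]\le A<1$. Hence *no blinded procedure guarantees $A$ under independent random allocation*.

### 4.2 Log relative risk and log odds ratio

At $p^0=(1/2,0)$, every finite sequence of totals not exceeding $l_1$ has positive probability. By (19), a blinded procedure stops with probability zero given any such sequence. That conditional probability does not depend on $p$, so the procedure must always wait for a group with $S>l_1$. Thus $\mathrm E[G]\ge1/u$.

For LOR, the point $(1/2,1)$ similarly gives $\mathrm E[G]\ge1/u'$. Together with (16) and (18), this yields the next result.

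**Theorem 2.** *For LRR or LOR, every blinded procedure that guarantees $A$ has $\mathrm E[G]\ge w/2$ for all $p$. If it is unbiased, $\mathrm E[G]\ge\max\{\nu/A,w/2\}$. The procedure of Theorem 1 is within a factor $C$ of this bound, for every $A\in(0,1)$ and simultaneously at all $p$ with $\nu\ge\nu_0$.*

For fixed $\theta$ and $\phi\to0$, $u$ is of order $\phi^{l_1+1}$ and $u'\to1$. With $A$ also fixed, the optimal order for the logarithms is therefore $\phi^{-l_1-1}$.

### 4.3 Unequal group sizes

Let $l_1>l_2$ and fix $c\in(0,1)$, with $c\ne1/2$ for OR and LOR. Constants in this subsection may depend on $c$. The argument compares two sets of parameters near $(c,c)$ that need different sample sizes but produce almost the same totals.

Consider the curve

$$\frac{p_1}{q_1}=\frac c{1-c}\,e^{l_2s},\qquad \frac{p_2}{q_2}=\frac c{1-c}\,e^{-l_1s}.\tag{20}$$

Along it, the likelihood of the stopped data is proportional to $\exp(sW-G\Lambda(s))$, where $W$ is a statistic and $\Lambda''=l_1l_2^2p_1q_1+l_2l_1^2p_2q_2$. Define

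$$v(s)=\frac{(l_2q_1+l_1q_2)^2}{\Lambda''(s)}\ \ \text{(RR, LRR)},\qquad v(s)=\frac{L^2}{\Lambda''(s)}\ \ \text{(OR, LOR)}.$$

The numerators are the squared derivatives of $\log\theta$ and $\log\psi$. By the Cauchy–Schwarz inequality $v(s)\le\nu(s)$, and equality holds at $s=0$. Hence $v'(0)=\nu'(0)$.

The ratio $\gamma=\nu'(0)/\nu(0)$ equals $l_1-l_2$ for RR and LRR, and $(1-2c)(l_1-l_2)$ for OR and LOR. Reversing the direction of $s$ if necessary, it can be assumed that $\gamma>0$.

Put $\sigma=\tau A^{1/5}$ and $\omega=A^{1/3}$, where $\tau>0$ will be a small constant. For $s_0=\pm\sigma$, give $s$ the prior density proportional to $(1-(s-s_0)^2/\omega^2)^3$ on $|s-s_0|\le\omega$. Write $\mathrm E_\pm$ for the corresponding expectations.

The argument of the van Trees inequality (Gill and Levit, 1995) can be applied conditionally on the data. The posterior density $f$ and its derivative vanish at both endpoints, so

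$$\int(\hat\zeta-\zeta)f'=\int\zeta'f,\qquad \int\frac{f'^2}f=-\int f\,(\log f)''.$$

Here $-(\log f)''$ equals $G\Lambda''(s)$ plus a positive term whose prior mean is $C/\omega^2$. By the Cauchy–Schwarz inequality, the posterior MSE is at least $(1-C\omega)v(s_0)/(G+Z)$, where $Z>0$ and $\mathrm E_\pm[Z]\le C/\omega^2$. For a procedure that guarantees $A$, the mean of this quantity is at most $A$.

Define $g=AG/\nu(0)$ and $F=\min\{1/g,4\}-1$. The latter is a Lipschitz function of $g\ge0$, and $\sigma^2+\omega+A/\omega^2=o(\sigma)$. Therefore

$$\mathrm E_+[F]\le-\gamma\sigma+o(\sigma),\qquad \mathrm E_-[F]\le\gamma\sigma+o(\sigma)\tag{21}$$

as $A\to0$, uniformly over procedures.

Suppose now that a blinded procedure satisfies

$$\mathrm E[G]\le\frac{\nu+\gamma\sigma\nu(0)}A\tag{22}$$

throughout the support of the prior centred at $-\sigma$. Then $\mathrm E_-[g]\le1+o(\sigma)$. Also $F+g-1\ge F^2/5$, because the left-hand side is $gF^2$ for $g\ge1/4$, and is at least 2 otherwise, when $F=3$. Combining these facts with (21),

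$$\mathrm E_-[F]-\mathrm E_+[F]\ge\gamma\sigma-o(\sigma),\qquad \mathrm E_-[F^2]\le5\gamma\sigma+o(\sigma).\tag{23}$$

Blinding is incompatible with (23). The generating function $(q_1+p_1z)^{l_1}(q_2+p_2z)^{l_2}$ of $S$ has zero derivative along (20) at $s=0$. The probabilities of each total at $s$ and $-s$ therefore differ by $O(|s|^3)$, and the divergence between those laws is $O(s^6)$.

Let $f_\pm$ be the probability functions of $G$ under the two priors, which are mirror images of each other. By Wald's identity, (22) and convexity, the divergence of $f_-$ from $f_+$ is at most $C\sigma^6/A=C\tau^5\sigma$. This also bounds $\mathcal H^2=\sum(\sqrt{f_-}-\sqrt{f_+})^2$. Since $F\ge-1$ and

$$f_--f_+=2\sqrt{f_-}\,(\sqrt{f_-}-\sqrt{f_+})-(\sqrt{f_-}-\sqrt{f_+})^2,$$

it follows that

$$\mathrm E_-[F]-\mathrm E_+[F]\le2\sqrt{\mathrm E_-[F^2]}\;\mathcal H+\mathcal H^2\le C(\tau^{5/2}+\tau^5)\sigma+o(\sigma),$$

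with $C$ independent of $\tau$. This last step is a constrained risk inequality in the spirit of Brown and Low (1996). For $\tau$ small, and then $A$ small, it contradicts (23). Hence (22) fails, which establishes the following.

**Theorem 3.** *Let $l_1>l_2$ and $c\in(0,1)$, with $c\ne1/2$ for OR and LOR. There is $C_0>0$ such that, for all sufficiently small $A$, every blinded procedure that guarantees $A$, biased or not, has*

$$\mathrm E[G]\ge\nu/A+C_0A^{-4/5}$$

*at some point within distance $O(A^{1/5})$ of $(c,c)$.*

If $\nu_0<\nu(c,c)$, Theorem 1 attains this order uniformly on a neighbourhood of $(c,c)$. Its exponent $\kappa=1/5$ is thus optimal.

## 5 Estimation of relative risk and odds ratio for rare events

For RR and OR, (19) leaves room to stop before any group with $S>l_1$ has appeared. This section shows that such stopping is compatible with exact unbiasedness. Constants may now depend on $A$ and $\theta$.

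### 5.1 Lower bound

Let $\theta^*=(l_1-l_2)/(2l_1)$, and define $d=3$ if $\theta=\theta^*$ and $d=2$ otherwise. A point with $p_2=0$ has $P_1^2=l_1P_2$, and one with $p_1=0$ has $P_1^2=l_2P_2$. Both have $P_1P_3=P_2^2$. For positive $p_1,p_2$, on the other hand,

$$\begin{aligned}P_1^2-l_1P_2&=2l_1l_2p_2^2(\theta-\theta^*),\\ P_1^2-l_2P_2&=l_1p_1\big(2l_2p_2+(l_1-l_2)p_1\big)>0,\\ P_1P_3-P_2^2&=l_1l_2p_1p_2(p_1-p_2)^2.\end{aligned}$$

In view of (6), and since $\theta^*\ne1$, two facts follow:

(a) The point $p^0=(e_1/l_1,0)$ has the same values of $e_1,\dots,e_{d-1}$ as $p$.

(b) No point on the nonnegative coordinate axes has the same values of $e_1,\dots,e_d$ as $p$.

By inclusion–exclusion, $\Pr[S=j]=\sum_{i\ge j}(-1)^{i-j}\binom ije_i$. Since $e_i=O(\phi^i)$ at both points, (a) shows that the laws of $S$ at $p$ and $p^0$ are within $C\phi^d$ in total variation. For a blinded procedure and small $\phi$, (19) then gives $\Pr_p[G\le n]\le A+Cn\phi^d$. Taking $n=\lfloor(1-A)/(2C\phi^d)\rfloor$ yields

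$$\mathrm E[G]\ge\frac{(1-A)^2}{4C\phi^d}.\tag{24}$$

### 5.2 Estimation procedure

The probabilities that appear in the expression (1) of $\zeta$ will be called its *factors*. There are two for RR and four for OR. Choose an integer $s\ge3$ and $\alpha\in(0,1/4)$ such that

$$\left(1+\frac1{s-2}\right)^4(1-2\sqrt\alpha)^{-2}\le1+A.\tag{25}$$

Sampling is organized in independent, identically distributed *rounds*, each with two stages.

The *first stage* bounds the factors from below by means of a confidence sequence (Darling and Robbins, 1967). A group with $S=0$ is said to have a mark of order 0, so that $c_0=q_1^{l_1}q_2^{l_2}$. For $0\le j\le L$, let $T_{j,r}$ be the position of the $r$-th mark of order $j$. With $b^2=3(L+1)/\alpha$, define

$$\mathcal C_n=\left\{p'\in[0,1]^2:\ |c_j(p')T_{j,r}-r|\le br^{3/4}\ \text{ whenever }T_{j,r}\le n\right\}.\tag{26}$$

The stage ends at the first $n\ge1$, denoted by $T$, for which all factors are at least $1/n$ at every point of $\mathcal C_n$.

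The sequence $c_j(p)T_{j,r}-r$ has independent centred increments with variance at most 1. By the inequality of Hájek and Rényi (1955), its absolute value ever exceeds $br^{3/4}$ with probability at most $b^{-2}\sum_rr^{-3/2}\le3/b^2$. Thus, with probability at least $1-\alpha$, all true factors are at least $1/T$.

The *second stage* sets $M=\lceil4(s+1)T/\alpha\rceil$ and takes $M+1$ new groups for each factor. This provides, for each factor, an independent sequence of $M+1$ samples from the corresponding population. For a factor $q_i$, successes and failures are interchanged.

An independent integer $K\ge0$ with $\Pr[K\ge k]=2^{-k}$ is drawn, and rounds $0,\dots,K$ are carried out. The labels are then revealed.

In round 0, IBS with parameter $s$ is applied to each sequence. A numerator factor is estimated by $(s-1)/(N-1)$, and the reciprocal of a denominator factor by $N/s$. Let $Y$ be the product of these estimates if every $N$ is at most $M$, and 0 otherwise. By (4) and the variance of $N$,

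$$\mathrm E[Y^2]\le\zeta^2\left(1+\frac1{s-2}\right)^4.\tag{27}$$

Truncation makes $Y$ biased, but the bias factor is the probability of an observable event. If $f(n;s,x)$ is the probability that IBS with parameter $s$ and success probability $x$ uses $n$ samples, then

$$\frac{s-1}{n-1}f(n;s,x)=x\,f(n-1;s-1,x),\qquad \frac nsf(n;s,x)=\frac{f(n+1;s+1,x)}x.\tag{28}$$

For round $k\ge1$, let $I_k$ indicate that both of the following hold:

- each numerator sequence has at least $s-1$ successes in its first $M-1$ samples;
- each denominator sequence has at least $s+1$ successes in its $M+1$ samples.

Summing (28) over $n\le M$, multiplying over the factors and averaging over $M$ gives $\mathrm E[Y]=\zeta\chi$, where $\chi=\Pr[I_k=1]$. When all factors are at least $1/T$, Markov's inequality shows that each sequence violates its condition with probability at most $(s+1)T/M\le\alpha/4$. Hence $1-\chi\le2\alpha$.

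The factor $\chi$ is removed with a randomly truncated geometric series, a known device for estimating reciprocals (Booth, 2007; Lyne et al., 2015):

$$\hat\zeta=Y\sum_{k=0}^K2^k\prod_{j=1}^k(1-I_j).\tag{29}$$

The $k$-th term of the sum, taken as 0 for $k>K$, has mean $(1-\chi)^k$ and second moment $(2(1-\chi))^k\le(4\alpha)^k$. The sum therefore has mean $1/\chi$ and, by Minkowski's inequality, second moment at most $(1-2\sqrt\alpha)^{-2}$. It is independent of $Y$. By (25) and (27), $\hat\zeta$ is unbiased and guarantees $A$.

### 5.3 Average number of groups

The average number of rounds is 2, so $\mathrm E[G]\le C\,\mathrm E[T]$. It remains to bound $\mathrm E[T]$, which also shows that the first stage terminates.

Fix $\xi\in(0,1)$. Let $R_j$ be the first $r\ge(4b/\xi)^4$ for which $|c_j(p)T_{j,r}/r-1|\le\xi/4$. For $r$ in this range, a fourth-moment bound gives $\Pr[R_j>r]\le C/(\xi^4r^2)$, uniformly in $p$. By Wald's identity,

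$$\mathrm E[T_{j,R_j}]\le C_\xi/c_j(p).$$

From time $T_{j,R_j}$ on, (26) forces every $p'\in\mathcal C_n$ to satisfy

$$|c_j(p')/c_j(p)-1|\le\xi.\tag{30}$$

For arbitrary $p$, take $\xi=1/2$ and $j=0,L$. Since $p_i'\ge c_L(p')$ and $1-p_i'\ge c_0(p')$, (30) bounds all factors away from 0. Thus $\mathrm E[T]<\infty$.

For $p=\phi(\sqrt\theta,1/\sqrt\theta)$, take $j=1,\dots,d$. By homogeneity, (30) confines $p'/\phi$ to a compact subset of $[0,\infty)^2$ that does not depend on $\phi$. By (b) and compactness, this set avoids the axes when $\xi$ is small enough. For small $\phi$, all factors at $p'$ are then at least $\phi/C$, so that

$$\mathrm E[T]\le\frac C\phi+\sum_{j=1}^d\frac{C}{c_j(p)}=O(\phi^{-d}).$$

Together with (24), this proves the last result.

**Theorem 4.** *For RR or OR and each $A\in(0,1)$, the procedure (29) is blinded, is unbiased, guarantees $A$ and has finite $\mathrm E[G]$ for all $p$. For every fixed $\theta$, as $\phi\to0$,*

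$$\mathrm E[G]=\begin{cases}O(\phi^{-2}),&\theta\ne(l_1-l_2)/(2l_1),\\O(\phi^{-3}),&\theta=(l_1-l_2)/(2l_1).\end{cases}$$

*At each $\theta$, every blinded procedure that guarantees $A$, biased or not, satisfies a lower bound of the same order.*

## 6 Conclusions

RR, OR and their logarithms can be estimated without bias and with guaranteed accuracy when the stopping rule only sees group totals. At any fixed $p$, the relative cost of blinding can be made to vanish as $A\to0$. The best uniform rate near $p_1=p_2$ depends on whether the group sizes are equal.

For rare events the cost is large, and depends on the parameter and on the group composition. With two samples from each population, RR needs order $\phi^{-2}$ groups and LRR needs $\phi^{-3}$, compared with $\phi^{-1}$ without blinding. With two vaccinated subjects and one control per group, RR also needs $\phi^{-3}$ when the vaccine efficacy $1-\theta$ is exactly 75%.

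The constants in Theorems 1 and 4 have not been optimized or evaluated numerically. Blinding here means that labels are unavailable; the totals still carry information about the effect, and the procedures rely on it.

## Appendix A Summary of the general procedure

**Algorithm 1** (blinded estimator of RR, LRR, OR or LOR)

**Input parameters:** target $A$; group sizes $l_1,l_2$; design parameter $\nu_0$.

**Estimation procedure:**

1. Replace $A$ by $\min\{A,\nu_0/8\}$. Take a run of nominal length 0 and compute $A'$ from (15).
2. Take two pilots of nominal length $n=\lfloor\nu_0/(8A')\rfloor$. Obtain $\tilde\nu_1,\tilde\nu_2$ as in Appendix B.2, and from them $y_1,y_2,\bar y$.
3. Take a run of nominal length $\lceil1/\bar y\rceil-2n$.
4. Reveal the labels and compute $\hat\zeta_1,\hat\zeta_2,\hat\zeta_3$ as in Appendix B.1.

**Output:** the estimate (12).

**Properties:** unbiased; guarantees $A$; average number of groups (16); efficiency (17) where $\nu\ge\nu_0$.

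## Appendix B Properties of runs and pilots

### B.1 Estimation from one run

Consider population $i$, and drop its index from $p_i$ and $q_i$. Let $m=l_in$, let $a$ be the number of successes among its first $m$ samples, and let $\tau$ be the position of its first success. Both variables are determined by the run. The quantities $p$, $1/p$ and $\log p$ are estimated by

$$\frac am,\qquad \frac{m+1}{a+1}+(\tau-m-1)^+,\qquad H_a-H_m-(H_{\tau-1}-H_m)^+.\tag{31}$$

These combine familiar fixed-size estimators with the IBS estimators $\tau$ and $-H_{\tau-1}$ (DeGroot, 1959; Mendo, 2025b).

The first is unbiased, with relative variance $q/(mp)$. The second is the conditional mean of $\tau$ given $a$ and the samples after the $m$-th. It is thus unbiased, with relative variance at most $q$. For the third, the $j$-th sample increases $\mathrm E[H_a]$ by $(1-q^j)/j$, and $\mathrm E[(H_{\tau-1}-H_m)^+]=\sum_{j>m}q^j/j$. Its mean is therefore $-\sum_{j\ge1}q^j/j=\log p$.

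The inequality of Efron and Stein (1981) gives, with $a'$ binomial with parameters $m-1,p$,

$$\operatorname{Var}[g(a)]\le mpq\,\mathrm E[(g(a'+1)-g(a'))^2].$$

Apply it to $g(a)=H_a$ and to $g(a)=p(m+1)/(a+1)$, using (5) and

$$\frac1{(a+1)^2}\le\frac{1+3/(a+3)}{(a+1)(a+2)},\qquad \frac1{(a+1)^2(a+2)^2}\le\frac{1+25/(a+5)}{(a+1)\cdots(a+4)}.$$

With $x=mp$, both variances are at most $(q/x)(1+25/x)$.

The correction $R=(\tau-m-1)^+$ has $\mathrm E[R^2]\le2q^{m+1}/p^2\le2qe^{-x}/p^2$, and the logarithmic correction is at most $R/m$. Both $\mathrm E[(pR)^2]$ and $\mathrm E[(R/m)^2]$ are thus bounded by $(q/x)\,C/(x(1+x))$. By Minkowski's inequality, all three estimators in (31) have variance, relative for the first two, at most

$$\frac q{mp}\left(1+\frac C{mp}\right).\tag{32}$$

For the first two it is also at most $Cq/(mp)$, using the bound $q$ for the second when $mp\le1$.

Subtracting 1 from the second estimator gives an estimator of $q/p$. Interchanging successes and failures gives estimators of $p/q$ and $\log q$. By (32) and Minkowski's inequality, the relative variances for $q/p$ and $p/q$, and the variance for $\log(p/q)$, are at most $(1+C/(mpq))/(mpq)$. The two relative variances are also at most $C/(mpq)$.

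The estimate of $\zeta$ is a product or a difference of one estimate from each population, and these two are independent. If their variances are $v_1,v_2$, then $V(n)=v_1+v_2$ for the logarithms. For the ratios there is an additional term $v_1v_2\le C\nu^2/n^2$. Since $1/(l_ip_i)\le1+\nu\le C\bar\nu$, (10) follows.

### B.2 Blinded estimation of $\bar\nu$

*Sampling.* A pilot takes $n$ groups, and continues until $k$ further marks of every order $j=1,\dots,l_1+1$ have appeared. The constant $k$ is specified below. For OR and LOR the same is required with successes and failures interchanged, and all the following quantities are defined for both.

Since $c_j\ge2^{-L}u$ for these orders, the average length is at most $n+Cw$. A mark of order $l_1+1$ implies $S>l_1$, so the pilot contains a run.

Let $a_j$ be the number of marks of order $j$ in the first $n$ groups, and $T_j$ the number of additional groups up to the $k$-th further mark. Define $\hat e_j=\binom Lj(a_j+k)/(n+T_j)$. Then $\hat e_j/e_j$ is the quotient of

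$$\frac{a_j+k}{nc_j+k}\qquad\text{and}\qquad\frac{nc_j+c_jT_j}{nc_j+k}.$$

Put $\epsilon^2=\min\{1,w/n\}$. Each of these variables $\xi$, of which there are at most $4L$, has mean 1 and fourth central moment at most $C\epsilon^4$. Its positive moments of any fixed order are bounded uniformly in $n$ and $p$. So are its negative moments of integer order less than $k$. For the first variable this follows from (5). For the second it follows from (4), because that variable is a convex combination of 1 and $c_jT_j/k$.

Let $\Delta$ be the vector of all $\log(\hat e_j/e_j)$, with $|\Delta|$ its $\ell_1$ norm. Let $\Xi$ be the maximum of all $\xi$ and $1/\xi$. Then

$$|\Delta|\le\Xi\sum|\xi-1|,\qquad e^{|\Delta|}\le\Xi^{4L},\qquad 0\le\xi-1-\log\xi\le(\xi-1)^2/\xi.$$

For any fixed positive integer $b$ and $k=8Lb+5$, the Cauchy–Schwarz inequality therefore gives

$$|\mathrm E[\Delta]|+\mathrm E\big[|\Delta|^2e^{b|\Delta|}\big]\le C\epsilon^2.\tag{33}$$

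*Estimation of the normalized difference.* Let $x=(p_1-p_2)/e_1\in(-1/l_2,1/l_1)$. Then $p_1=e_1(1+l_2x)/L$ and $p_2=e_1(1-l_1x)/L$, so that

$$\frac{LP_2}{e_1^2}=1+l_1l_2x^2,\qquad \frac{L^2P_3}{e_1^3}=1+3l_1l_2x^2-l_1l_2(l_1-l_2)x^3.$$

By (6), $x^2$ is an affine function of $e_2/e_1^2$. If $l_1>l_2$, then $x^3$ is an affine function of $e_2/e_1^2$ and $e_3/e_1^3$. Substituting the $\hat e_j$ defines estimates $X_2$ and $X_3$. Since $e_j/e_1^j\le1$, (33) with $b\ge6$ shows that their absolute biases and MSEs are at most $C\epsilon^2$.

If $l_1=l_2$, set $z=x^2$ and $\hat z=X_2$. If $l_1>l_2$, set $z=x$ and, with $t=n^{-1/5}$,

$$\hat z=\frac{X_2X_3}{X_2^2+t^4}=\operatorname{Re}\frac{X_3}{X_2+\mathrm it^2}.$$

To analyse the second case, let $x_0=x^3/(x^2+\mathrm it^2)$, which satisfies $|x_0|\le1$ and $|x_0-x|\le t$. With $U=(X_3-x^3)-x_0(X_2-x^2)$,

$$\frac{X_3}{X_2+\mathrm it^2}-x_0=\frac U{X_2+\mathrm it^2}=\frac U{x^2+\mathrm it^2}-\frac{U\,(X_2-x^2)}{(x^2+\mathrm it^2)(X_2+\mathrm it^2)}.$$

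The middle expression has second absolute moment at most $C\epsilon^2/t^4$. The last one has a mean of modulus at most $C\epsilon^2/t^4$. Since $t+\epsilon^2/t^4\le2wn^{-1/5}$, the error $D=\hat z-z$ satisfies in both cases

$$|\mathrm E[D]|+\mathrm E[|D|^2]\le Cwn^{-\kappa}.\tag{34}$$

*Expression of $\bar\nu$.* Expanding the symmetric polynomials gives

$$e_{l_1+1}=p_1^{l_1-l_2+1}p_2\,Q_1(p_1,p_2),\qquad e_{l_2+1}=p_1\,Q_2(p_1,p_2),\tag{35}$$

where the second identity is used only for $l_1>l_2$. Here $Q_1$ and $Q_2$ are homogeneous of degrees $l_2-1$ and $l_2$, and all monomials of those degrees have positive coefficients. Each is thus a power of $e_1$ times a polynomial in $x$ that is positive on the *closed* interval $[-1/l_2,1/l_1]$.

Let $\nu^+=1/(l_1p_1)+1/(l_2p_2)$. For $l_1>l_2$, (35) can be solved successively for $p_1$ and $p_2$. For $l_1=l_2$, one has $\nu^+=e_1Q_1/(l_1^2e_{l_1+1})$, and the polynomial in $x$ is even. In either case $\nu^+$ is a sum of at most two terms of the form

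$$\exp\Big(\sum_j\lambda_j\log e_j+g(z)\Big),\tag{36}$$

with constant $\lambda_j$ and with $g$ smooth on a closed interval. Extend each $g$ to a smooth function with compact support in $\mathbb R$.

For RR and LRR, $\nu=\nu^+-1/l_1-1/l_2$. For OR and LOR, $\nu$ is the sum of $\nu^+$ and its counterpart for failures. The estimate $\tilde\nu$ is defined by substituting $\hat e_j$ and $\hat z$ in the resulting expression of $h(\nu)$. In particular, $\tilde\nu\ge\nu_0/2$.

*Proof of (11).* The logarithm of a sum of terms (36) has bounded first and second derivatives with respect to the $\log e_j$ and $z$. The same is true of $y\mapsto\log h(e^y-a)$ for any fixed $a\ge0$. Hence $\log\rho$, as a function of $(\Delta,D)$, vanishes at the origin and has first and second derivatives bounded uniformly in $p$.

Because each $g$ is bounded, also $|\log\rho|\le b_0(1+|\Delta|)$, where $b_0$ does not depend on $k$. Choose an integer $b\ge\max\{6,2b_0\}$, which fixes $k$.

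For $s=1$ or $s=-2$, let $\mathcal L$ be the differential of $\rho^s$ at the origin. Then

$$|\rho^s-1-\mathcal L(\Delta,D)|\le C\big(|\Delta|^2e^{b|\Delta|}+|D|^2\big).$$

For $|\Delta|\le1$ this follows from Taylor's theorem. For $|\Delta|>1$ it follows by bounding each term separately and using $|D|\le1+|D|^2$.

Taking expectations, (33) and (34) give $\mathrm E[\rho^s]\le1+Cwn^{-\kappa}$. In addition, $\mathrm E[\rho^s]\le C\,\mathrm E[e^{b|\Delta|}]\le C$ by (33). These two bounds establish (11).
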